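# Sharp Limits of the Backbone PDE with Applications to (2+p)-SAT and 1-in-K SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhang proposed a first-order PDE for the backbone of a random constraint satisfaction problem conditioned on satisfiability. It predicts the exponential rate of the probability that $\alpha N$ constraints on $N$ variables are satisfiable when $xN$ variables are preassigned.

We test this prediction on random clauses with any bounded mixture of lengths at least two, and on 1-in-$K$ SAT with random signs (after correcting a sign in its equation). In these models it is always an upper bound. Moreover:

**(a)** Every clause mixture has an explicit $x^*$ such that the prediction is exact at all densities if and only if $x\ge x^*$. For 3-SAT, $x^*\approx0.237$.

**(b)** For $(2+p)$-SAT, $x^*=0$ if and only if $p\le1/4$. The predicted cubic tail is correct for $p\le1/4$ and incorrect for $1/4<p<1/2$.

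**(c)** For 1-in-$K$ SAT with $K\ge3$, the prediction is exact for all $x$ and $\alpha$. This gives the rate for an NP-complete problem in closed form at every density.

Wherever the prediction is exact and $x>0$, the backbone converges in probability to the solution of the PDE.

## 1. Introduction

A Boolean constraint satisfaction problem (CSP) asks for an assignment of $N$ variables that meets $m$ constraints. In $K$-SAT each constraint needs at least one of its $K$ literals to be true, and in 1-in-$K$ SAT it needs exactly one. Both are NP-complete for $K\ge3$ [18]. With random constraints, satisfiability is lost abruptly as $\alpha=m/N$ crosses a threshold.

Much is known about where this happens. For 1-in-$K$ SAT the threshold is $1/\binom K2$ [1]. For $(2+p)$-SAT, which has a proportion $p$ of 3-clauses and otherwise 2-clauses, it is $1/(1-p)$ when $p\le2/5$ [2]. For $K$-SAT, Carenini proved that the threshold exists [7], Panchenko characterized it variationally [16], and Achlioptas and Vorobyev bounded it by the survey propagation value [4].

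Less is known beyond the threshold, where the satisfiability probability is exponentially small. Finding its rate amounts to counting the satisfiable instances to exponential order. For 2-SAT the rate has order $(\alpha-1)^3$ near the threshold [5], and exact generating functions are available [10]. For 2-XORSAT the rate follows from the random-cluster model [6]; see [14] for the physics treatment of such rates. We know of no NP-complete random CSP for which it has been found explicitly at all densities.

Liu and Zhang [13] approach the problem by preassigning some variables. Treating the backbone as deterministic, they turn an exact recursion into a PDE and solve it in closed form. We find when their answer is optimal at every density and when it can be improved. Our proofs do not use their concentration inequalities.

## 2. Motivation for Testing the PDE

As in [13], constraints are independent, and the literals of a constraint are independent and uniform among all $2N$ literals. Fix $K$. Let $a(u)$ be the probability that a random constraint can still be satisfied after each of its positions, independently, is frozen true with probability $u$ and frozen false with probability $u$. Put $H=1-a$. We consider two models.

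- **Clause mixtures.** Each clause has length $j\in\{2,\dots,K\}$ with probability $p_j$. Here $H(u)=\sum_jp_ju^j$.
- **1-in-$K$ SAT**, $K\ge3$. Here $a(u)=(1-u)^K+Ku(1-u)^{K-1}-u^K$.

For 1-in-3 SAT this gives $a=1-3u^2+u^3$. The last sign is negative in [13], but $a(1/2)$ must be $3/8$.

Let $P(i,m)$ be the probability that $m$ constraints have a solution whose first $i$ variables equal 1. For such a formula, the *backbone* $U$ is the fraction of the $2N$ literals that are false in all these solutions. Throughout, $i/N\to x\in[0,1)$ and $m/N\to\alpha>0$.

The solution of the PDE in [13] predicts $U\approx u$, where
$$\alpha=\hat\alpha(x,u):=\frac{2a(u)\lambda(x,u)}{H'(u)},\qquad \lambda(x,u)=\ln\frac{1-u-x/2}{1-2u}.\tag{2.1}$$
Define
$$J(x,u)=(1-2u)\ln(1-2u)+(1-x)\ln(1-x)-(2-2u-x)\ln(1-u-x/2),$$
$$\varphi(x,\alpha,u)=\alpha\ln a(u)+J(x,u),\qquad \Phi(x,\alpha)=\min_{x/2\le u\le1/2}\varphi(x,\alpha,u).$$
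Since $\partial_uJ=2\lambda$, equation (2.1) says that $\partial_u\varphi=0$. Along its solutions,
$$d\varphi=\ln a(u)\,d\alpha+\ln\frac{1-u-x/2}{1-x}\,dx,$$
which is the form integrated in [13] to obtain $N^{-1}\ln P$. By Theorem 4.3 below, only a minimizing branch can be right. Every minimizer is smaller than $1/2$, because $\partial_u\varphi\to+\infty$ there.

We call the PDE **exact at $(x,\alpha)$** if $N^{-1}\ln P(i,m)\to\Phi(x,\alpha)$.

Testing a new constraint on one fixed solution, and splitting on one more variable, give
$$a(\tfrac12)\le\frac{P(i,m+1)}{P(i,m)}\le1,\qquad\frac12\le\frac{P(i+1,m)}{P(i,m)}\le1.\tag{2.2}$$
Thus $\ln P$ is Lipschitz, and the set of points where the PDE is exact is closed. The same argument shows that $\ln P$ is Lipschitz in the number of clauses of each length, when these are prescribed.

## 3. Contributions of this paper

There are three main results.

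1. **A dichotomy for clause mixtures** (Theorem 6.2). For a given $x$, the PDE is exact at every density if and only if $x\ge x^*$, where
$$x^*=\sup_{0<u<1/2}2\left[1-u-(1-2u)\exp\frac{H'(u)}{(1-2u)H''(u)}\right]\in[0,1).\tag{3.1}$$

2. **A boundary at $p=1/4$** (Theorem 6.3). With $yN$ 2-clauses and $zN$ 3-clauses, [13] predicts the rate $-4(y-1)^3/(27(1-z)^2)$ as $y\downarrow1$, for every $z<1$. This holds precisely when $z\le1/3$. The prediction therefore fails even for $1/4<p\le2/5$, where the threshold is still that of the 2-clauses.

3. **The rate of 1-in-$K$ SAT** (Theorem 6.4), for every $K\ge3$ and every density. For $K\ge5$ the function $H$ is not convex, so the usual Jensen step of the interpolation method is unavailable. Lemmas 4.1 and 4.2 replace it.

All results concern the exponential order of $P$ at fixed $(x,\alpha)$. We prove convergence of the backbone only for $x>0$, and we do not determine the rate at points where the PDE fails.

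## Organization of the rest of the paper

- Upper bounds (Section 4):
  - Lemma 4.1 ⇒ Lemma 4.2 ⇒ Theorem 4.3 (the PDE is an upper bound) ⇒ Theorem 4.4 (consequences of exactness).
  - Theorem 4.5 gives a second upper bound for clause mixtures.
- Lower bound (Section 5): Theorem 5.1 ⇒ Corollary 5.2.
- Applications (Section 6): clause mixtures, $(2+p)$-SAT and 1-in-$K$ SAT. Taylor expansions are in the Appendix.

## 4. Upper Bounds

### 4.1 Introduction

We trade constraints for unit clauses. This is the interpolation method of Franz and Leone [11] and Panchenko and Talagrand [17], used at zero temperature in [3]; a related comparison of clause lengths appears in [7, 12]. Here it is applied to the satisfiability probability itself. Theorem 4.5 uses unit clauses of two strengths. It is suggested by the finding of Monasson and Zecchina [15] that fields of several sizes improve the replica calculation for $(2+p)$-SAT.

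### 4.2 Notation

Suppose that all but $R$ of $n$ variables have values. A uniform unit clause *conflicts* with a value, *repeats* a value, or is *new*, with probabilities $\frac{n-R}{2n}$, $\frac{n-R}{2n}$ and $\frac Rn$. For an integer $r\ge0$, let
$$h_r(R)=\frac{2^RR!}{(R+r)!},\qquad\text{so that}\qquad\frac{h_r(R-1)}{h_r(R)}=\frac{R+r}{2R}.$$
Then $h_r$ is smallest at $R=r$, and
$$\frac{n-R}{2n}\,h_r(R)+\frac Rn\,h_r(R-1)=\frac{n+r}{2n}\,h_r(R)\qquad(1\le R\le n).\tag{4.1}$$
For $R=0$ the second term is absent and (4.1) holds with $\le$. By Stirling's formula,
$$\frac1N\ln\frac{h_r(R)}{h_r(r)}\to J(x,u)\quad\text{if }\ \frac RN\to1-x,\ \ \frac rN\to1-2u.\tag{4.2}$$

After the preassigned values are substituted, a constraint has one of the following *types*:

- $\mathrm{FALSE}$;
- $\mathrm{AND}_j$ with $0\le j\le K$, where $\mathrm{AND}_0$ is always true;
- $\mathrm{OR}_j$, or $\mathrm{EX}_j$ (exactly one true), with $1\le j\le K$.

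Given the type, its $j$ literals are independent and uniform on the remaining variables. For a type $c$, define $a_c(u)$ in the same way as $a(u)$.

We write $P(i,\mathbf m)$ when the number $m_j$ of original constraints of each length $j$ is prescribed. The corresponding functions are $a_j$, so that $a=\sum p_ja_j$; in 1-in-$K$ SAT, $p_K=1$. We write $P^{\rm Po}(i,t)$ when the number of constraints is Poisson with mean $tN$. The Poisson probabilities satisfy
$$\mathrm{Po}(tN;m)=e^{-NtH(u)}\,a(u)^{-m}\,\mathrm{Po}(ta(u)N;m),\tag{4.3}$$
and the same identity holds length by length. Finally, put $t(x,u)=2\lambda(x,u)/H'(u)$, so that $\hat\alpha(x,u)=t(x,u)a(u)$.

### 4.3 The PDE as an upper bound

**Lemma 4.1.** *Fix $u\in[0,1/2)$ and a type $c\ne\mathrm{FALSE}$. There is a polynomial $A_c(w)=\sum_kA_{c,k}w^k$, nondecreasing on $[0,1]$ and with $A_c(1-u)=a_c(u)$, that has the following property. For $S\subseteq\{0,1\}^n$, let $f_k$ be the probability that some member of $S$ satisfies $k$ random unit clauses. Let $s_c$ be the probability that some member satisfies a random constraint of type $c$. Then $s_c\le\sum_kA_{c,k}f_k$.*

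*Proof.* For empty $S$ both sides vanish. Otherwise let $V=1-f_1$ be the fraction of literals that are false throughout $S$. For $\mathrm{AND}_j$ we have $s_c=f_j$, and for $\mathrm{OR}_j$ we have $s_c=1-V^j$.

For $\mathrm{EX}_j$, let $E_0$ be the event that some member of $S$ makes all $j$ literals false. Let $E_l$ be the event that some member makes only the $l$th true. By sign symmetry, $\Pr(E_0)=f_j$ and $\Pr(E_0\cup E_l)=f_{j-1}$. Hence
$$\Pr(E_0\cup\dots\cup E_j)\le f_j+j(f_{j-1}-f_j).$$
With probability $V^j$ all the literals are false throughout $S$, and then only $E_0$ occurs. Therefore
$$s_{\mathrm{EX}_j}\le jf_{j-1}-(j-1)f_j-V^j.\tag{4.4}$$

By convexity, $V^j\ge T(f_1)$, where $T(w)=u^j+ju^{j-1}(1-w-u)$ is nonincreasing. For the three kinds of constraint, take
$$w^j,\qquad1-T(w),\qquad jw^{j-1}-(j-1)w^j-T(w).$$
Each is nondecreasing on $[0,1]$ and equals $a_c(u)$ at $w=1-u$. ∎

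**Lemma 4.2.** *Fix $u\in[0,1/2)$ and $C$. Uniformly for $\sum m_c\le Cn$, a random formula on $n$ variables with $m_c$ constraints of each type $c$ is satisfiable with probability at most*
$$e^{nJ(0,u)+o(n)}\prod_ca_c(u)^{m_c}.$$

*Proof.* We may assume that FALSE is absent, so that all $a_c(u)>0$. Put $t_c=m_c/(na_c(u))$. For $0\le\tau\le1$, take $\mathrm{Po}(\tau t_cn)$ constraints of each type and $l$ random unit clauses. Let $g_\tau(l)$ be the probability of satisfiability. Lemma 4.1, applied to the solution set, gives
$$\partial_\tau g_\tau(l)\le n\sum_ct_c\Big(\sum_kA_{c,k}\,g_\tau(l+k)-g_\tau(l)\Big).\tag{4.5}$$

Some coefficients are negative, so we sum (4.5) against a weight whose consecutive ratios vary slowly. Let $L=\lceil\sqrt n\rceil$ and
$$\omega(l)=\binom{l+L}{L}(1-u)^{-l},\qquad Z(\tau)=\sum_{l\ge0}\omega(l)g_\tau(l),$$
with $\omega(l)=0$ for $l<0$. Since $g_\tau(l)\le2^{n-l}$, the series converges and can be differentiated termwise. With $w_l=(1-u)l/(l+L)$ we have, uniformly in $l\ge0$ and $k\le K$,
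$$\frac{\omega(l-k)}{\omega(l)}=\prod_{b=0}^{k-1}\frac{(1-u)(l-b)_+}{(l-b)_++L}=w_l^k+O(1/L).$$
Also $A_c(w_l)\le a_c(u)$ by monotonicity. Thus
$$Z'\le n\sum_ct_c\big(a_c(u)-1+O(1/L)\big)Z.$$

To bound $Z(0)$, take $r=\lfloor(1-2u)n\rfloor-1$. Iterating (4.1) gives
$$g_0(l)\le\Big(\frac{n+r}{2n}\Big)^l\frac{h_r(n)}{h_r(r)}.$$
Since $\frac{n+r}{2n(1-u)}\le1-\frac1{2n}$, the negative binomial series and (4.2) give
$$Z(0)\le(2n)^{L+1}\frac{h_r(n)}{h_r(r)}=e^{nJ(0,u)+o(n)}.$$
Consequently
$$g_1(0)\le Z(1)\le\exp\Big(nJ(0,u)-n\sum_ct_c(1-a_c(u))+o(n)\Big).$$
As in (4.3), the Poisson counts equal $(m_c)$ with probability
$$\exp\Big(-n\sum_ct_c(1-a_c(u))-O(\ln n)\Big)\prod_ca_c(u)^{-m_c}.$$
Dividing by this probability proves the lemma. ∎

**Theorem 4.3.** *In both models, for each $u\in[x/2,1/2)$ and uniformly for $O(N)$ constraints,*
$$P(i,m)\le e^{NJ(x,u)+o(N)}a(u)^m,\qquad P(i,\mathbf m)\le e^{NJ(x,u)+o(N)}\prod_ja_j(u)^{m_j}.$$
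*In particular, $\limsup N^{-1}\ln P(i,m)\le\Phi(x,\alpha)$.*

*Proof.* Put $u'=(u-x/2)/(1-x)$, so that $J(x,u)=(1-x)J(0,u')$. Let $\pi_c$ be the probability that a constraint reduces to type $c$. Freezing in two stages shows that $\sum_c\pi_ca_c(u')\to a(u)$. Lemma 4.2, with $n=N-i$, gives
$$\Pr\big(\text{satisfiable, with type counts }(m_c)\big)\le e^{NJ(x,u)+o(N)}\,m!\prod_c\frac{(\pi_ca_c(u'))^{m_c}}{m_c!}.\tag{4.6}$$
Sum over the counts. For $P(i,\mathbf m)$, use one multinomial sum for each length. ∎

### 4.4 Consequences of exactness

**Theorem 4.4.** *In either model, suppose that the PDE is exact at $(x,\alpha)$. Then $\varphi(x,\alpha,\cdot)$ has a unique minimizer $u$. If $x>0$, then $U\to u$ in probability, conditionally on satisfiability.*

*Proof.* Let $u$ be any minimizer.

*The case $x>0$.* Apply (4.6) to $m+1$ constraints. By exactness, the conditional law of the type counts is at most $e^{o(N)}$ times a multinomial law. By Chernoff's bound, the conditional expected proportion of type $c$ is therefore $\pi_ca_c(u')/a(u)+o(1)$.

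By exchangeability, this expectation is the conditional probability that the last constraint has type $c$. It equals $\pi_c\bar s_c/\bar s$. Here $\bar s=P(i,m+1)/P(i,m)$, and $\bar s_c$ is the conditional mean of $s_c$ for the solution set of the first $m$ constraints on the $N-i$ remaining variables.

Taking $c=\mathrm{AND}_0$ gives $\bar s\to a(u)$. Hence $\bar s_c\to a_c(u')$ for every type of positive limiting probability.

For clause mixtures, the types $\mathrm{OR}_1$ and $\mathrm{OR}_2$ give $\mathbb EV\to u'$ and $\mathbb EV^2\to u'^2$. For 1-in-$K$ SAT, the type $\mathrm{AND}_1$ gives $\mathbb EV\to u'$. The types $\mathrm{AND}_2$ and $\mathrm{EX}_2$, with (4.4), then give
$$\limsup\mathbb EV^2\le2(1-u')-(1-u')^2-(1-2u'^2)=u'^2.$$
In both models $V\to u'$ in probability, and so $U=\frac i{2N}+(1-\frac iN)V\to u$. This also shows that $u$ is unique.

*The case $x=0$.* The probability that the formula is satisfiable, uses exactly $v$ variables and has $l$ literal positions is $\binom NvN^{-l}c(m,v,l)$, where $c$ does not depend on $N$. Choose the largest of these $O(N^2)$ terms, and pass to a subsequence on which $v/N\to\nu$ and $l/N\to\ell$.

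Now keep $m,v,l$ and use $\lfloor\kappa N\rfloor$ variables, where $\kappa>\nu$. The rate of this term becomes $\Phi(0,\alpha)+\psi(\kappa)-\psi(1)$, with
$$\psi(\kappa)=\kappa\ln\kappa-(\kappa-\nu)\ln(\kappa-\nu)-\ell\ln\kappa.$$
Theorem 4.3 gives $\psi(\kappa)-\psi(1)\le(\kappa-1)J(0,u)$. If $\nu=1$ this is impossible, since $\psi'(1+)=\infty$. So $\nu<1$, and $J(0,u)=\psi'(1)$. As $J(0,\cdot)$ is strictly increasing, $u$ is unique. ∎

### 4.5 Improving on the PDE

For a clause mixture and $x/2<u<1/2$, define
$$\rho(x,u)=(1-2u)\,\lambda(x,u)\,\frac{H''(u)}{H'(u)}.\tag{4.7}$$
Rearranging (3.1) shows that $x\ge x^*$ if and only if $\rho(x,u)\le1$ for all such $u$. Values $u\le x/2$ impose no condition, because the expression in (3.1) is smaller than $2u$.

**Theorem 4.5.** *For a clause mixture, fix $u\in(x/2,1/2)$. Put $\lambda=\lambda(x,u)$, $t=t(x,u)$ and $\Gamma(\mu)=\max_{v\ge0}\{2\mu v-tH(v)\}$. For $0\le\delta\le\lambda$,*
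$$\limsup N^{-1}\ln P^{\rm Po}(i,t)\le J(x,u)-tH(u)+\Delta(\delta),$$
*where*
$$\Delta(\delta)=\frac{\Gamma(\lambda-\delta)+\Gamma(\lambda+\delta)}2-\Gamma(\lambda)-(1-2u)\delta^2e^{-2\delta}.$$

*Proof.* For $0\le\tau\le1$, take $\mathrm{Po}(\tau tN)$ clauses. Give every literal $\mathrm{Po}((1-\tau)(\lambda-\delta))$ *hard* unit clauses and $\mathrm{Po}(2(1-\tau)\delta)$ *soft* ones. An assignment has weight 0 if it violates a preassigned value, a clause or a hard unit. Otherwise its weight is $2^{-k}$, where $k$ counts the violated soft units. Let $W$ be the largest weight. At $\tau=1$ we have $\mathbb EW=P^{\rm Po}(i,t)$.

When $W>0$, let $\eta_\ell W$ be the largest weight with the literal $\ell$ true. Let $U_s$ be the fraction of literals with $\eta_\ell<s$. Since $\max(\eta_\ell,\eta_{\neg\ell})=1$, one more random constraint has the following effect.

| Added constraint | Factor multiplying $W$ | Mean relative loss |
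|---|---|---|
| clause $\ell_1\vee\dots\vee\ell_j$ | $\max_k\eta_{\ell_k}$ | $\int_0^1H(U_s)\,ds$ |
| hard unit $\ell$ | $\eta_\ell$ | $\int_0^1U_s\,ds$ |
| soft unit $\ell$ | $\max(\eta_\ell,1/2)$ | $\int_{1/2}^1U_s\,ds$ |

Let $\lambda_s=\lambda-\delta$ for $s<1/2$ and $\lambda_s=\lambda+\delta$ otherwise. Then
$$\frac{d}{d\tau}\mathbb EW=N\,\mathbb E\Big[W\int_0^1\big(2\lambda_sU_s-tH(U_s)\big)ds\Big]\le N\,\frac{\Gamma(\lambda-\delta)+\Gamma(\lambda+\delta)}2\,\mathbb EW.$$

At $\tau=0$ the variables decouple. Let $X$ be the factor paid for making a given literal false, and let $X'$ be an independent copy. A preassigned variable contributes $\mathbb EX=e^{-\lambda}$. Any other variable contributes
$$\mathbb E\max(X,X')=2e^{-\lambda}-\mathbb E\min(X,X').$$
We have $\min(X,X')\ge XX'$, with a gap of $1/4$ when $X=X'=1/2$. Since $\Pr(X=1/2)=2\delta e^{-\lambda-\delta}$,
$$\mathbb E\min(X,X')\ge e^{-2\lambda}(1+\delta^2e^{-2\delta}).$$
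Using $2e^\lambda-1=(1-x)/(1-2u)$, we obtain at $\tau=0$
$$N^{-1}\ln\mathbb EW\le-\lambda+(1-x)\ln(2-e^{-\lambda})-(1-2u)\delta^2e^{-2\delta}+o(1).$$
The first two terms add up to $J(x,u)-2\lambda u$, and $\Gamma(\lambda)=2\lambda u-tH(u)$. Integrating over $\tau$ finishes the proof. ∎

Since $\Gamma''(\lambda)=4/(tH''(u))$ and $\rho=(1-2u)tH''(u)/2$,
$$\Delta(\delta)=(1-2u)\Big(\frac1{\rho(x,u)}-1\Big)\delta^2+O(\delta^3).\tag{4.8}$$
By (4.3), at $\alpha=\hat\alpha(x,u)$ the theorem gives
$$\limsup N^{-1}\ln P(i,m)\le\varphi(x,\alpha,u)+\Delta(\delta).\tag{4.9}$$
So the PDE is not exact at any point that has an interior minimizer with $\rho>1$.

## 5. A Matching Lower Bound

### 5.1 Unit propagation

Unit propagation is a standard way to prove satisfiability below a threshold [8, 1, 2]. Its rare successes were studied by Cocco and Monasson [9] with methods from physics. We bound its success probability by a change of measure built from (4.1).

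Work in the Poisson model, and process one variable at each step $s=0,\dots,N-1$. The *queue* holds the unprocessed variables that already have values. Initially these are the preassigned ones. Each step processes a queued variable if there is one. Otherwise it sets the first unprocessed variable to 1 and processes it.

A constraint is *open* if none of its processed literals is true and at least two of its positions are unprocessed. At each step we reveal the constraints that cease to be open. If one of them contains the current variable more than once, we stop. Otherwise they issue unit clauses, called *demands*, as follows.

- If the current literal is false, the one remaining literal is demanded true.
- If the current literal is true, a clause demands nothing, and a 1-in-$K$ constraint demands that each remaining literal be false.

A new demand puts its variable in the queue, and a conflicting demand stops the algorithm. If the algorithm never stops early, it produces a solution.

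### 5.2 Notation

The tuples of literals examined at step $s$ are determined by the past and have not been examined before. They therefore carry fresh Poisson counts. Stopping because of a repeated variable has intensity $O(1/N)$ per step, independently of the demands. Excluding it costs a constant factor, which we ignore.

Let $n_s=N-s-1$ and $v=s/(2N)$. The demands of step $s$ are independent uniform literals on the $n_s$ remaining variables. Their number $D_s$ is independent of the past. Counting tuples gives
$$\ln\mathbb Ew^{D_s}=t\big[B(v,wn_s/N)-B(v,n_s/N)\big],\tag{5.1}$$
where
$$B(v,q)=\begin{cases}\frac12H''(v)\,q&\text{for clause mixtures,}\\[3pt]\frac K2\big[(v+q)^{K-1}-v^{K-1}+(K-1)v^{K-2}q\big]&\text{for 1-in-}K\text{ SAT.}\end{cases}$$
In the second line, the last term comes from a false current literal and the other terms from a true one. In both models, direct integration gives
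$$2\int_0^u\big[B(v,1-2v)-B(v,1-u-v)\big]\,dv=H(u).\tag{5.2}$$

Put $G_u(v)=2\int_0^v\partial_qB(w,1-u-w)\,dw$. In the two models, respectively,
$$G_u(v)=H'(v),\qquad G_u(v)=K\big[(K-1)(1-u)^{K-2}v+v^{K-1}\big].$$
Thus $G_u(u)=H'(u)$. As $G_u(v)$ is nonincreasing in $u$, also $H''(u)\le G_u'(u)$. Finally, define
$$\rho(x,u,v)=(1-u-v)\ln\Big(\frac{1-u-x/2}{1-u-v}\Big)\frac{G_u'(v)}{G_u(v)}\qquad\Big(\frac x2<v\le u<\frac12\Big).$$
This is strictly decreasing in $x$. For clause mixtures, $\rho(x,u,u)=\rho(x,u)$.

### 5.3 The lower bound

**Theorem 5.1.** *In either model, let $0<x<1$, and suppose that $\rho(x,\cdot,\cdot)<1$ everywhere on its domain. For each $u\in(x/2,1/2)$ and $t=t(x,u)$,*
$$\liminf N^{-1}\ln P^{\rm Po}(i,t)\ge J(x,u)-tH(u).$$

**Corollary 5.2.** *Under the same assumptions, $N^{-1}\ln P(i,m)\to\varphi(x,\alpha,u)$ at $\alpha=\hat\alpha(x,u)$. Likewise, if $m_j/N\to\alpha_j=tp_ja_j(u)$ for each $j$, then*
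$$N^{-1}\ln P(i,\mathbf m)\to J(x,u)+\sum_j\alpha_j\ln a_j(u).$$

*Proof of Theorem 5.1.* **Two inequalities.** The hypothesis implies that
$$v\mapsto G_u(v)\Big/\ln\frac{1-u-x/2}{1-u-v}$$
is strictly decreasing on $(x/2,u]$. Its value at $v=u$ is $2/t$. Hence
$$\frac t2G_u(v)>\ln\frac{1-u-x/2}{1-u-v}\qquad(0\le v<u),\tag{5.3}$$
with equality at $v=u$. For $v\le x/2$ the inequality is immediate.

Next, for $v>x/2$,
$$\frac{H''(v)}{H'(v)}\le\frac{G_v'(v)}{G_v(v)}<\frac1{(1-2v)\lambda(x,v)}\le\frac{\partial_v\lambda(x,v)}{\lambda(x,v)},$$
so $t(x,\cdot)$ is increasing. By (5.1), $\mathbb ED_s\le\frac t2(1-2v)G_v'(v)$. For $v\ge u$ we have $t\le t(x,v)$, so this is at most $\rho(x,v,v)<1$. By continuity, for every small enough fixed $\delta>0$,
$$\mathbb ED_s\le1\qquad\text{for all }s\ge s_1:=\lceil2(u-\delta)N\rceil.\tag{5.4}$$

**The steps before $s_1$.** Let $R$ be the number of variables without values. Put $r=\lfloor(1-2u)N\rfloor$ and $w_s=(n_s+r)/(2n_s)$. Define a new law $\widetilde\Pr$ as follows.

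- The law of $D_s$ is reweighted by $w_s^{D_s}/\mathbb Ew_s^{D_s}$.
- Each demand is new with probability $(R+r)/(n_s+r)$, and otherwise repeats a value.

Run this process until step $s_1$, halting earlier if $R=0$ or if a step begins with an empty queue.

By (4.1), each demand has likelihood ratio $h_r(R_{\rm after})/(w_sh_r(R_{\rm before}))$ relative to the original law. The product telescopes. For histories that do not halt early,
$$\frac{d\Pr}{d\widetilde\Pr}=\frac{h_r(N-i)}{h_r(R_{s_1})}\prod_{s<s_1}\mathbb Ew_s^{D_s}.\tag{5.5}$$

Under $\widetilde\Pr$ the $D_s$ are independent with bounded variances, and
$$\frac{\widetilde{\mathbb E}D_s}{n_s+r}=\frac t{2N}\,\partial_qB(v,1-u-v)+O(N^{-2}).$$
Kolmogorov's inequality shows that $\sum_{s'<s}D_{s'}/(n_{s'}+r)=tG_u(v)/2+o(1)$, uniformly in $s\le s_1$, with probability tending to one.

A demand at step $s$ multiplies the conditional mean of $R+r$ by $1-1/(n_s+r)$. Dividing $R+r$ by the product of these factors gives a martingale, conditionally on the $D_s$. With probability tending to one there are $O(N)$ demands, and then the martingale has bounded increments. Doob's inequality shows that, uniformly until the process halts,
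$$\frac{R_s+r}N=(2-2u-x)e^{-tG_u(v)/2}+o(1).$$

It follows that $R_s/N\ge1-2u-o(1)$. The queue length $Q_s=N-s-R_s$ satisfies
$$\frac{Q_s}N=2(1-u-v)-(2-2u-x)e^{-tG_u(v)/2}+o(1).$$
By (5.3) this is bounded away from zero for $v\le u-\delta$. So, with $\widetilde\Pr$-probability tending to one, the process does not halt early. By the equality case of (5.3), it ends with
$$Q_{s_1}=O(\delta N),\qquad R_{s_1}=r+O(\delta N).$$
By (5.5), (4.2), (5.1) and (5.2), the original probability of reaching such a state is at least
$$\exp\big(N[J(x,u)-tH(u)-O(\delta)]\big).\tag{5.6}$$

**The remaining steps.** Start from any such state. Let $\widehat\Pr$ keep the original law of the $D_s$ and condition each demand in turn not to conflict. If the current queue length is $Q\le n_s$, a demand avoids conflict with probability $1-Q/(2n_s)\ge e^{-Q/n_s}$. By Jensen's inequality, the probability of no further conflict is at least
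$$\exp\Big(-\sum_{s\ge s_1}\widehat{\mathbb E}\min\Big\{D_s,\frac{D_s(Q_s+D_s)}{n_s}\Big\}\Big).$$
The last step issues no demands and is left out of the sum.

We have $Q_{s+1}\le(Q_s-1)_++D_s$, so (5.4) gives $\widehat{\mathbb E}Q_{s+1}^2\le\widehat{\mathbb E}Q_s^2+O(1)$. Hence $\widehat{\mathbb E}Q_s=O(\delta N)$ for all $s\ge s_1$. Since $D_s$ is independent of $Q_s$, the sum is at most
$$\sum_{n\le N}\min\{1,O(\delta N)/n\}=O\big(N\delta\ln(1/\delta)\big).$$
Combine this with (5.6) and let $\delta\to0$. ∎

*Proof of Corollary 5.2.* By (4.3),
$$e^{N(tH(u)-J(x,u))}P^{\rm Po}(i,t)=\sum_m\mathrm{Po}(ta(u)N;m)\,\frac{P(i,m)}{e^{NJ(x,u)}a(u)^m}.$$
The left side is at least $e^{-o(N)}$. For large $C$, the terms with $m>CN$ have an exponentially small sum. For the other terms, the fraction is at most $e^{o(N)}$ by Theorem 4.3. So the terms with $|m-ta(u)N|>\varepsilon N$ also have an exponentially small sum.

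Some $m$ in the remaining window therefore has fraction at least $e^{-o(N)}$. Apply (2.2), let $\varepsilon\to0$, and use Theorem 4.3 for the reverse inequality. The proof for $\mathbf m$ is the same, with a product of Poisson laws. ∎

## 6. Applications to Random CSPs

**Lemma 6.1.** *In either model, let $x\in[0,1)$, and suppose that $\rho(x,\cdot,\cdot)\le1$ everywhere on its domain. Then the PDE is exact at $(x,\alpha)$ for every $\alpha>0$. The function $\hat\alpha(x,\cdot)$ is strictly increasing, and each $u\in(x/2,1/2)$ is the unique minimizer at $\alpha=\hat\alpha(x,u)$.*

*Proof.* Corollary 5.2 applies at every $x'\in(x,1)$. With Theorem 4.3, it shows that $u$ is a minimizer at $\hat\alpha(x',u)$ and that the PDE is exact there. As $u$ varies, $\hat\alpha(x',u)$ covers $(0,\infty)$. Both conclusions pass to the limit $x'\downarrow x$, by continuity and (2.2).

The minimizer is unique by Theorem 4.4. Thus $\hat\alpha(x,\cdot)$ is injective. It is continuous and tends to infinity at $1/2$, so it is increasing. ∎

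### 6.1 K-SAT and clause mixtures

**Theorem 6.2.** *For any clause mixture and any $x\in[0,1)$, the PDE is exact at $(x,\alpha)$ for every $\alpha>0$ if and only if $x\ge x^*$.*

*Proof.* For $b>0$ the function $q\mapsto q\ln(1+b/q)$ is increasing. Taking $b=v-x/2$ gives $\rho(x,u,v)\le\rho(x,v)$. So Lemma 6.1 applies when $x\ge x^*$.

Conversely, suppose that the PDE is exact for every $\alpha$. By Theorem 4.4 the minimizer $u(\alpha)$ is unique, and hence continuous in $\alpha$. It tends to $x/2$ as $\alpha\to0$ and to $1/2$ as $\alpha\to\infty$. Every $u\in(x/2,1/2)$ is therefore the minimizer at some density, which must be $\hat\alpha(x,u)$. By (4.8) and (4.9), $\rho(x,u)\le1$. Thus $x\ge x^*$. ∎

**Remarks.**

- For $x<x^*$ the PDE fails on an open interval of densities, by (2.2).
- For $K$-SAT, substituting $s=u/(1-2u)$ in (3.1) gives
$$x^*=\sup_{s>0}\frac{2\,(1+s-e^{s/(K-1)})}{1+2s}.$$
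Numerically this is $0.237$ for $K=3$ and $0.426$ for $K=4$. The cusp of the 3-SAT solution is located in [13] at $x\approx0.145$. So staying away from the singularity does not guarantee that the PDE is exact.

### 6.2 (2+p)-SAT

Let $P_{y,z}$ be the satisfiability probability with $\lfloor yN\rfloor$ 2-clauses, $\lfloor zN\rfloor$ 3-clauses and no preassigned variables.

**Theorem 6.3.**

*(a) The mixture $p_2=1-p$, $p_3=p$ has $x^*=0$ if and only if $p\le1/4$.*

*(b) If $y>0$ and $0\le z\le y/3$, then*
$$\lim N^{-1}\ln P_{y,z}=\min_{0\le u\le1/2}\big\{y\ln(1-u^2)+z\ln(1-u^3)+J(0,u)\big\}.\tag{6.1}$$
*For fixed $z\le1/3$, this is asymptotic to $-\dfrac{4(y-1)^3}{27(1-z)^2}$ as $y\downarrow1$.*

*(c) If $1/3<z<1$, there is $c>\dfrac4{27(1-z)^2}$ such that, for all $y>1$ close enough to 1,*
$$\limsup N^{-1}\ln P_{y,z}\le-c\,(y-1)^3.$$

*Proof.* (a) For $p=1$ we have $\rho(0,u)\to2$ as $u\to0$. For $p<1$, put $\zeta=p/(1-p)$. Then
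$$\frac{uH''(u)}{H'(u)}=1+\frac{3\zeta u}{2+3\zeta u},\qquad\rho(0,u)=1+\frac{3\zeta-1}2u+O(u^2).\tag{6.2}$$
So $x^*>0$ if $\zeta>1/3$. For the converse we use
$$(1-\xi)\ln\frac1{1-\xi}=\xi-\sum_{k\ge2}\frac{\xi^k}{k(k-1)}\le\xi\Big(1-\frac\xi2\Big)\qquad(0<\xi<1).\tag{6.3}$$
With $\xi=u/(1-u)$, this gives $(1-2u)\lambda(0,u)\le u(1-u/2)$. For $\zeta\le1/3$ it follows that $\rho(0,u)\le(1-u/2)(1+u/2)<1$.

(b) First preassign a fraction $x>0$ of the variables. Let $u$ minimize the expression in (6.1), with $J(x,u)$ in place of $J(0,u)$. The derivative is negative at $x/2$ and tends to $+\infty$ at $1/2$, so $u$ is interior. Define $t$ and a mixture by
$$tp_2=\frac y{1-u^2},\qquad tp_3=\frac z{1-u^3}.\tag{6.4}$$
Stationarity of $u$ says that $t=t(x,u)$. Also $p_3/p_2\le z/y\le1/3$, so this mixture has $x^*=0<x$. Corollary 5.2 gives the formula at $x$. Let $x\downarrow0$ and use (2.2). The expansion is in the Appendix.

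(c) Let $u$ minimize the right side of (6.1), and use (6.4) again. By the Appendix, as $y\downarrow1$,
$$u\sim\frac{2(y-1)}{3(1-z)},$$
and the minimum is asymptotic to $-4(y-1)^3/(27(1-z)^2)$. Theorem 4.5 and (4.3), applied length by length, bound $\limsup N^{-1}\ln P_{y,z}$ by this minimum plus $\Delta(\delta)$.

Since $tH''\ge2$ and $tH'''$ is bounded, $\Gamma'''$ is bounded. So the error in (4.8) is uniform as $y\downarrow1$. Moreover $p_3/p_2\to z$ and $\lambda\sim u$. Taking $\delta=\theta u$ with $0<\theta<1/2$, and using (6.2), we get
$$\Delta(\theta u)=-\Big(\frac{3z-1}2\theta^2+O(\theta^3)+o(1)\Big)u^3.$$
A small fixed $\theta$ makes the bracket bounded below by a positive constant. ∎

### 6.3 1-in-K SAT

**Theorem 6.4.** *For 1-in-$K$ SAT with $K\ge3$, the PDE is exact at every $x\in[0,1)$ and $\alpha>0$. For $x>0$, conditionally on satisfiability, the backbone converges in probability to the unique root of (2.1) in $(x/2,1/2)$.*

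*For $x=0$, the rate is zero when $\alpha\le1/\binom K2$. For larger $\alpha$,*
$$\lim\frac1N\ln P(0,m)=\alpha\ln a(u)+(1-2u)\ln(1-2u)-2(1-u)\ln(1-u),$$
*where $u\in(0,1/2)$ is the unique root of*
$$\alpha=\frac{2\big[(1-u)^K+Ku(1-u)^{K-1}-u^K\big]}{K(K-1)u(1-u)^{K-2}+Ku^{K-1}}\,\ln\frac{1-u}{1-2u}.$$
*At $\alpha=(1+\varepsilon)/\binom K2$ with $\varepsilon\downarrow0$, this rate is asymptotic to*
$$-\frac{\varepsilon^3}{12}\quad(K=3),\qquad-\frac{4\varepsilon^3}{3(2K-1)^2}\quad(K\ge4).$$

*Proof.* Put $\xi=v/(1-u)\in(0,1)$. The formula for $G_u$ and (6.3) give
$$\rho(x,u,v)\le\rho(0,u,v)\le\Big(1-\frac\xi2\Big)\Big(1+\frac{(K-2)\xi^{K-2}}{K-1+\xi^{K-2}}\Big).$$
For $K=3$ the right side is at most $(1-\xi/2)(1+\xi/2)\le1$. For $K\ge4$ it is at most
$$\Big(1-\frac\xi2\Big)(1+\xi^2)=1-\frac{\xi(1-\xi)^2}2\le1.$$
Lemma 6.1 now gives exactness and the uniqueness of the root, and Theorem 4.4 gives the backbone.

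The increasing function $\hat\alpha(0,\cdot)$ starts at $2/H''(0)=1/\binom K2$. At or below this density there is no interior stationary point, so the minimizer is $u=0$ and the rate is zero. The expansion is in the Appendix. ∎

**Remark.** Equivalently, the number of satisfiable 1-in-$K$ instances, counted as ordered lists of $m\sim\alpha N$ tuples of literals, is $(2N)^{Km}e^{N\Phi(0,\alpha)+o(N)}$.

## Appendix. Expansions near the threshold

Integrating $\partial_uJ=2\lambda$ gives
$$J(0,u)=\sum_{k\ge2}\frac{2^k-2}{k(k-1)}u^k=u^2+u^3+\frac76u^4+\cdots.$$
Suppose that a family of functions has the form
$$-\varepsilon u^2+(b+O(\varepsilon))u^3+O(u^4),\qquad b>0,$$
and that its minimizers over $[0,1/2]$ tend to zero as $\varepsilon\downarrow0$. Then they are asymptotic to $2\varepsilon/(3b)$, and the minimum is asymptotic to $-4\varepsilon^3/(27b^2)$.

For (6.1) with $y=1+\varepsilon$ and $z<1$, we have $b=1-z$. At $y=1$, comparing Taylor coefficients shows that the function is at least $(1-z)u^3$ on $[0,1/2]$. So the minimizers tend to zero.

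For 1-in-$K$ SAT they tend to zero by Lemma 6.1, and
$$-\ln a(u)=\binom K2u^2-2\binom K3u^3+u^K+O(u^4).$$
Thus $b=4/3$ for $K=3$, and $b=(2K-1)/3$ for $K\ge4$.
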